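# Deterministic Free Energy Evaluation of Boltzmann Machines in Almost Polynomial Time up to the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo approximates the free energy of an $n$-unit Boltzmann machine in polynomial time when the eigenvalues of its weight matrix lie in an interval of fixed length less than one. For longer intervals, the problem is NP-hard even without biases. This study asks how much randomness contributes below that threshold. For every bias-free machine in this range, we compute the free energy to additive error $\varepsilon$ deterministically in time $(n/\varepsilon)^{O(\log\log(n/\varepsilon))}$. No sparsity, sign, or randomness assumption is placed on the weights. The time is polynomial when the rows of the weight matrix have inverse-polylogarithmic Euclidean norm. The main ingredient is a fully polynomial deterministic algorithm for additively approximating each diagram of the high-temperature expansion, regardless of its treewidth.

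**Keywords:** free energy evaluation, Boltzmann machine, spectral condition, derandomization, Rao–Blackwellization

## I. INTRODUCTION

Likelihood evaluation and model comparison for Boltzmann machines [1] require the free energy, whose exact computation is intractable. The standard estimators, such as annealed importance sampling [2], rely on Markov chain Monte Carlo (MCMC). Their worst-case performance is well understood in terms of the *spectral width* $\lambda_{\max}(J)-\lambda_{\min}(J)$ of the weight matrix $J$. If the width is at most $1-\eta$ for a fixed $\eta>0$, Gibbs sampling mixes rapidly, which gives a randomized polynomial-time approximation [3–5]. For any fixed width above one, approximation is NP-hard, already without biases [6].

Deterministic methods have not matched this guarantee. The difficulty is that the spectral condition allows the absolute row sums of $J$ to be of order $\sqrt n$, so that tractability depends on cancellations. The error bounds of mean-field and correlation-rounding methods [7] are useful when $\|J\|_F^2=o(n)$, which the spectral condition does not imply. Taylor interpolation [8] takes time $n^{O(\log(n/\varepsilon))}$ when the absolute row sums are below one [9], and polynomial time if the degree is also bounded [10]. Yin and Zhang recently obtained degree-independent exponents for several spin systems under uniqueness-type conditions [11].

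The closest results concern special classes of dense matrices. Yi gave a deterministic fully polynomial scheme for zero-field models with diffuse couplings [12]. For the Sherrington–Kirkpatrick model, Bencs *et al.* obtained a quasi-polynomial algorithm [13], and Harbuzova *et al.* made it polynomial [14]. The last two results hold with high probability over random weights.

This study treats *every* weight matrix of spectral width at most $1-\eta$. For bias-free machines, we prove the following (see Section III C).

1. The free energy per unit can be computed deterministically to error $\delta$ with $n^6(1/\delta)^{O_\eta(\log\log(1/\delta))}$ arithmetic operations. Hence, the partition function can be computed to relative error $\varepsilon$ in time $(n/\varepsilon)^{O_\eta(\log\log(n/\varepsilon))}$.
2. If each row of $J$ has Euclidean norm at most $\ln^{-2}(1/\delta)$, the cost is $n^6(1/\delta)^{O_\eta(1)}$.

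The relative-error result in statement 1 extends to bias vectors of bounded Euclidean norm. We do not obtain a fully polynomial bound for all matrices, and we do not treat arbitrary biases.

Convergence of the Taylor expansion alone would give time $n^{O(\log(1/\delta))}$. Our contribution is to remove $n$ from the base of this expression. We evaluate each diagram of the expansion with a system of particles, each of which sums exactly over all walks along an Euler tour of the diagram. This marginalization keeps the second moment bounded. It also leaves the inner products between particles computable, so the remaining random choices can be made deterministically.

The construction combines several known ideas. The factorization of a graph sum into contractions is due to Mingo and Speicher [15], who used it to bound such sums. The sign vectors are those of Hutchinson's trace estimator [16]. Partial exact marginalization is the principle of Rao–Blackwellized particle filters [17]. The greedy selection is the method of conditional expectations [18], used here in a manner similar to sequential kernel herding [19].

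Section II reduces the free energy to a sum of diagrams. Section III introduces the particle method, states its accuracy, and applies it to Boltzmann machines. Section IV discusses the remaining questions. The proofs are collected in Appendix A.

## II. FREE ENERGY EVALUATION USING TAYLOR EXPANSION

For a symmetric $n\times n$ matrix $J$ and a bias vector $h$, define

$$
Z(J,h):=2^{-n}\sum_{x\in\{-1,+1\}^n}\exp\Big(\frac12x^{\mathsf T}Jx+h^{\mathsf T}x\Big),\qquad Z(J):=Z(J,0).
$$

The free energy is $F:=-\ln Z$, up to the known constant $n\ln2$. For any diagonal matrix $D$,

$$
Z(J+D,h)=e^{\operatorname{tr}D/2}Z(J,h). \tag{1}
$$

We may therefore assume that $J$ has zero diagonal.

Let $\|\cdot\|$ denote the Euclidean norm of a vector and the operator norm of a matrix. For $0<\eta<1$, let $\mathcal J_\eta$ be the set of complex symmetric matrices $J$ with zero diagonal such that

$$
\|J+D\|\le\frac{1-\eta}{2}\quad\text{for some diagonal }D. \tag{2}
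$$

This set contains the off-diagonal part of every real symmetric matrix of spectral width at most $1-\eta$. Equation (2) implies $\|D\|\le(1-\eta)/2$, and hence $\|J\|\le1$. The algorithm does not need to know $D$.

Inputs have rational real and imaginary parts. We count arithmetic operations. All numbers used have bit length polynomial in the input length and the logarithm of the inverse accuracy.

The convergence of the Taylor expansion follows from an auxiliary lemma, proved in Appendix A 1.

**Lemma 1.** *If $J$ is complex symmetric and $\|J\|<1/2$, then $Z(J)\ne0$.*

Let $J\in\mathcal J_\eta$. By Lemma 1, $\ln Z(z(J+D))$ has a holomorphic branch on $|z|<1/(1-\eta)$ that vanishes at zero. Its real part is at most $n/4$ there. Carathéodory's inequality states that a holomorphic function on $|z|<\rho$ that vanishes at zero and has real part at most $A$ has $k$th Taylor coefficient of modulus at most $2A\rho^{-k}$. By Eq. (1), removing $D$ changes only the linear coefficient, which becomes zero. Therefore,

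$$
\ln Z(zJ)=\sum_{k\ge1}f_kz^k,\qquad |f_k|\le n(1-\eta)^k. \tag{3}
$$

For complex $J$, this series at $z=1$ defines $\ln Z(J)$.

The coefficients are sums of diagrams. For a multigraph $H$, possibly with loops, define

$$
W(H):=\sum_{i:V(H)\to[n]}\ \prod_{\{v,v'\}\in E(H)}J_{i(v),i(v')}, \tag{4}
$$

where $[n]:=\{1,\dots,n\}$ and the map $i$ need not be injective. We call $H$ *Eulerian* if it is connected and all its degrees are even. Its *cycle rank* is $\ell(H):=|E(H)|-|V(H)|+1$.

A *rooted map* is a connected multigraph with a cyclic order of the half-edges at each vertex and one distinguished half-edge, taken up to isomorphism. Write $\tanh t=\sum_{d\ge1}b_dt^{d-1}$. Then $b_d=0$ for odd $d$, and $|b_d|\le1$ for all $d$. We use the classical linked-cluster expansion in the following form (Appendix A 2).

**Lemma 2.** *Let $\mathcal M_k$ be the set of Eulerian rooted maps with $k$ edges. Then*

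$$
f_k=\frac1{2k}\sum_{H\in\mathcal M_k}W(H)\prod_{v\in V(H)}b_{\deg v}. \tag{5}
$$

*For $1\le\ell\le k$, at most $9^k(2\ell)^\ell$ of these maps have cycle rank $\ell$. They can be listed in time polynomial in this bound.*

By Eq. (3), diagrams with $k=O_\eta(\ln(1/\delta))$ edges suffice for error $\delta n$. However, their treewidth can be linear in $k$, in which case exact variable elimination costs $n^{\Theta(k)}$. The next section avoids this cost.

## III. PROPOSED METHOD

In Sections III A and III B, $H$ is an Eulerian multigraph with $k\ge1$ edges, and $J$ is any complex symmetric matrix with $\|J\|\le1$. Let

$$
\sigma:=\max_i\Big(\sum_j|J_{ij}|^2\Big)^{1/2}\le1 .
$$

### A. Marginalized particles along an Euler tour

Fix an Euler tour $v_0,v_1,\dots,v_k=v_0$ of $H$. A pair of times $(s,t)$ with $0\le s<t\le k$ is a *link* if $s$ and $t$ are consecutive visits to the same vertex. Each time is the left end of at most one link and the right end of at most one link. The number of links is $k+1-|V(H)|=\ell(H)$. We have $W(H)=\sum_{a\in[n]}W_a$, where

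$$
W_a:=\sum_{i_0,\dots,i_k}\mathbf 1[i_0=a]\prod_{t=1}^kJ_{i_{t-1},i_t}\prod_{\text{links }(s,t)}\mathbf 1[i_s=i_t].
$$

Fix $a$. The times whose indices are still needed after step $t$ form the set

$$
O_t:=\{t\}\cup\{s<t:\ (s,s')\text{ is a link for some }s'>t\}.
$$

Write $\sum^{(t)}$ for summation over all $i_s$ with $s\le t$ and $s\notin O_t$. The exact message at time $t$ is the following function of $(i_s)_{s\in O_t}$:

$$
\psi_t:=\sum\nolimits^{(t)}\mathbf 1[i_0=a]\prod_{s=1}^tJ_{i_{s-1},i_s}\prod_{\substack{\text{links }(s,s')\\ s'\le t}}\mathbf 1[i_s=i_{s'}].
$$

We regard it as a vector in a Euclidean space of dimension $n^{|O_t|}$. Then $\|\psi_0\|=1$, $W_a=\psi_k(a)$, and

$$
\psi_t=C_tP_t\psi_{t-1}, \tag{6}
$$

where the two linear maps are as follows.

* $P_t$ multiplies by $J_{i_{t-1},i_t}$. If $t-1$ is not the left end of a link, it then sums over $i_{t-1}$.
* $C_t$ substitutes $i_t$ for $i_s$ if $(s,t)$ is a link. If no link ends at $t$, it is the identity.

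When $P_t$ sums over $i_{t-1}$, it applies $J^{\mathsf T}$ to one tensor factor, so its norm is at most one. Otherwise,

$$
\|P_t\phi\|^2=\sum_{(i_s)_{s\in O_{t-1}}}|\phi|^2\sum_{i_t}|J_{i_{t-1},i_t}|^2\le\sigma^2\|\phi\|^2 .
$$

The map $C_t$ retains a subset of the coordinates, so $\|C_t\|\le1$. Consequently,

$$
|W(H)|\le n\,\sigma^{\ell(H)}. \tag{7}
$$

The messages are too large to store. We approximate them by averages of *particles*, which are functions of the form

$$
\phi=\sum\nolimits^{(t)}\mathbf 1[i_0=a]\prod_{s=1}^tJ_{i_{s-1},i_s}\prod_{s=0}^td_s(i_s),\qquad d_s\in\{-1,+1\}^n. \tag{8}
$$

A particle is stored as its list of sign vectors. It contains no link constraints.

To impose a link, take the Sylvester–Hadamard matrix of order $n'$, where $n\le n'<2n$. Let $\mathcal U$ be the list of its rows, restricted to the first $n$ columns. For uniform $u\in\mathcal U$, we have $\mathbb E_u[u(i)u(j)]=\mathbf 1[i=j]$. For a link $(s,t)$, define

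$$
C_{t,u}\phi:=u(i_t)\sum_{i_s}u(i_s)\,\phi .
$$

Orthogonality and $u(i_t)^2=1$ give, for every $\phi$ in the domain of $C_t$,

$$
\mathbb E_u[C_{t,u}\phi]=C_t\phi,\qquad \mathbb E_u\|C_{t,u}\phi\|^2=\|\phi\|^2. \tag{9}
$$

Moreover, $C_{t,u}P_t$ maps particles to particles. It sets $d_t=u$ and multiplies $d_s$ entrywise by $u$.

The algorithm starts with $M$ copies of $\psi_0$ and performs the following steps for $t=1,\dots,k$.

1. Apply $P_t$ to each particle, and call the results $\phi_1,\dots,\phi_M$. If no link ends at $t$, these are the new particles.
2. Otherwise, set $e_0:=0$. For $p=1,\dots,M$ in turn, choose $u_p\in\mathcal U$ to minimize
$$
\|C_{t,u}\phi_p\|^2+\frac1k\big\|e_{p-1}+C_{t,u}\phi_p-C_t\phi_p\big\|^2, \tag{10}
$$
and set $e_p:=e_{p-1}+C_{t,u_p}\phi_p-C_t\phi_p$. The new particles are $C_{t,u_p}\phi_p$.

Let $\hat\psi_t$ be the average of the particles after step $t$. The estimate of $W_a$ is $\hat\psi_k(a)$, and $\widehat W(H)$ is the sum of these estimates over $a$.

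### B. Accuracy and computational cost

The first term of Eq. (10) controls the norms of the particles, and the second controls the error of their average. Both can be computed without writing out any message. This yields the following theorem, proved in Appendix A 3.

**Theorem 1.** *Let $H$ be an Eulerian multigraph with $k$ edges, let $J$ be symmetric with $\|J\|\le1$, and let $0<\gamma<1$. With $M=\lceil3k^3/\gamma^2\rceil$, the deterministic algorithm above satisfies*

$$
|\widehat W(H)-W(H)|\le\gamma n
$$

*and uses $O(n^6k^8\gamma^{-4})$ arithmetic operations.*

The bound depends neither on the treewidth of $H$ nor on the absolute row sums of $J$.

### C. Application to Boltzmann machines

Applying Theorem 1 to the diagrams in Eq. (5) gives the main result.

**Theorem 2.** *Fix $\eta\in(0,1)$. There is a deterministic algorithm that, given $J\in\mathcal J_\eta$ and $0<\delta\le1/16$, computes $\ln Z(J)$ to additive error $\delta n$ using*

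$$
n^6(1/\delta)^{O_\eta(\ln\ln(1/\delta))}
$$

*arithmetic operations. If, in addition, $\sigma\le\ln^{-2}(1/\delta)$, then $n^6(1/\delta)^{O_\eta(1)}$ operations suffice.*

The proof is in Appendix A 4. Taking $\delta=\varepsilon/(16n)$ gives a relative $\varepsilon$-approximation of the partition function. Biases can be included as follows (Appendix A 5).

**Theorem 3.** *Fix $\eta\in(0,1)$ and $B\ge1$. Given a real $J\in\mathcal J_\eta$, a real $h$ with $\|h\|\le B$, and $0<\varepsilon\le1/16$, one can deterministically compute $\ln Z(J,h)$ to additive error $\varepsilon$ using $(n/\varepsilon)^{O_{\eta,B}(\ln\ln(n/\varepsilon))}$ arithmetic operations.*

For a restricted Boltzmann machine with $\pm1$ units and interlayer weight matrix $A$, Eq. (2) holds when $\|A\|\le(1-\eta)/2$. The same applies to a deep Boltzmann machine, with $A$ connecting the odd layers to the even layers.

With standard Gaussian hidden units, integrating out the hidden layer gives the visible interaction $AA^{\mathsf T}$. Equation (2) then holds when $\|A\|^2\le1-\eta$, and $\sigma$ is at most the largest row norm of $A$. For example, a Hopfield network with $p$ arbitrary binary patterns at inverse temperature $\beta$ has $A_{ij}=\pm\sqrt{\beta/n}$. Under the spectral condition, its partition function can therefore be approximated in deterministic polynomial time whenever $\beta p\le n/\ln^4(16n/\varepsilon)$.

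## IV. SUMMARY AND DISCUSSION

We have given a deterministic particle method that additively approximates any Eulerian diagram of a contraction in fully polynomial time. It follows that, for bias-free Boltzmann machines below the spectral threshold, removing randomness from free energy evaluation costs at most a factor $O_\eta(\log\log(n/\varepsilon))$ in the exponent of the running time. By [6], the range of spectral widths cannot be extended beyond one unless NP has quasi-polynomial-time algorithms.

Two questions remain. First, the $\log\log$ factor comes entirely from the $k^{O(k)}$ diagrams of order $k$. Removing it within this approach would require evaluating many diagrams jointly. Second, general biases produce vertices of odd degree, and neither the Euler tour nor Lemma 1 applies to them.

## APPENDIX A: PROOFS

### 1. Proof of Lemma 1

The proof uses a Gaussian representation with auxiliary diagonal variables, as in [20]. It then realizes complex conditional weights by probability measures on a complex domain. Related uses of complex Gibbs samplers appear in [21, 22].

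For a complex symmetric $N\times N$ matrix $K$ and a polynomial $p$, put

$$
\langle p\rangle_K:=\Big[\exp\Big(\frac12\sum_{i,j}K_{ij}\partial_i\partial_j\Big)p\Big](0),\qquad
\Lambda(K):=\Big\langle\prod_{j=1}^N\big(1+y_j^2/2\big)\Big\rangle_K .
$$

For real positive definite $K$, this is expectation under $\mathcal N(0,K)$. Gaussian identities that are polynomial in $K$ therefore hold for all complex symmetric $K$.

**Step 1: $\Lambda(K)\neq0$ if $\|K\|<2/5$.**

Let $R:=5/2$, and let $\Omega:=\{\xi\in\mathbb C^N:\max_j|\xi_j|\le R\}$. The function

$$
w(\xi):=\det\big(I-\operatorname{diag}(\xi)K\big)^{-1/2},\qquad w(0)=1,
$$

is holomorphic and nonzero on the polydisc $\max_j|\xi_j|<1/\|K\|$, which contains $\Omega$. For $f$ holomorphic near $\Omega$, define

$$
E_jf:=(f+\partial_jf)\big|_{\xi_j=0},\qquad \mathcal L(f):=E_1\cdots E_N(wf).
$$

Since $w$ is the generating function of the Gaussian moments of the variables $y_j^2/2$, we have $\mathcal L(1)=\Lambda(K)$. Also, $\mathcal L(1/w)=1$. By Cauchy's estimates, $\mathcal L$ is continuous in the supremum norm on $\Omega$.

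The determinant is affine in $\xi_j$. It thus equals its value at $\xi_j=0$ multiplied by $1-\xi_jg_j$, where $g_j$ is holomorphic and independent of $\xi_j$. Since it has no zero with $|\xi_j|<1/\|K\|$, we have $|g_j|\le\|K\|$ on $\Omega$. Define

$$
T_jf:=\frac{E_j(wf)}{E_jw}=(f+a_j\partial_jf)\big|_{\xi_j=0},\qquad a_j:=\frac1{1+g_j/2}.
$$

The function $T_jf$ is holomorphic near $\Omega$ and independent of $\xi_j$. Hence $E_j(wT_jf)=E_j(wf)$. Because the $E_j$ commute,

$$
\mathcal L(T_jf)=\mathcal L(f). \tag{A1}
$$

Expanding $f$ in powers of $\xi_j$ shows that

$$
T_jf(\xi)=\int_0^{2\pi}f(\xi_1,\dots,Re^{\mathrm i\theta},\dots,\xi_N)\Big(1+\frac2R\operatorname{Re}\big(a_je^{-\mathrm i\theta}\big)\Big)\frac{d\theta}{2\pi}.
$$

The factor in parentheses is a probability density. It is bounded below by

$$
c:=1-\frac{4/5}{1-\|K\|/2}>0 .
$$

Thus $T:=T_1\cdots T_N$ acts as a Markov kernel whose density on the torus $\{|\xi_j|=R\text{ for all }j\}$ is at least $c^N$, from every starting point in $\Omega$. Each application of $T$ multiplies the diameter of $f(\Omega)$ by at most $1-c^N$. It follows that $T^mf-(T^mf)(0)\to0$ uniformly on $\Omega$.

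If $\mathcal L(1)=0$, Eq. (A1) would give

$$
\mathcal L(f)=\mathcal L\big(T^mf-(T^mf)(0)\big)\longrightarrow0
$$

for every $f$. This contradicts $\mathcal L(1/w)=1$.

**Step 2: $\Lambda(U+rI)\neq0$ if $U$ is symmetric and $\|U\|\le r<1/2$.**

The identity $e^{r\partial^2/2}(1+y^2/2)=1+r/2+y^2/2$ gives

$$
\Lambda(U+rI)=(1+r/2)^N\Lambda\Big(\frac{U}{1+r/2}\Big).
$$

Step 1 applies because $r/(1+r/2)<2/5$.

**Step 3: passage to binary units.**

We have

$$
\cosh y=\prod_{m\ge1}\big(1+c_my^2/2\big),\qquad c_m:=\frac8{(2m-1)^2\pi^2},\qquad\sum_{m\ge1}c_m=1 .
$$

Let $p_q(y):=\prod_{i=1}^n\prod_{m=1}^q(1+c_my_i^2/2)$. Let $V$ be the $nq\times n$ matrix with entries $V_{(i,m),j}=\sqrt{c_m}\,\mathbf 1[i=j]$. Then $\|V\|\le1$ and $\langle p_q\rangle_K=\Lambda(VKV^{\mathsf T})$.

Fix $0<r<1/2$, and suppose that $\|J\|<r$. With $Y:=(I-VV^{\mathsf T})^{1/2}$,

$$
V(J+rI)V^{\mathsf T}-rI=\begin{pmatrix}V&Y\end{pmatrix}\begin{pmatrix}J&0\\0&-rI\end{pmatrix}\begin{pmatrix}V&Y\end{pmatrix}^{\mathsf T}.
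$$

The real matrix $(V\ \ Y)$ has orthonormal rows, so the right-hand side has norm at most $r$. By Step 2, $\langle p_q\rangle_{J+rI}\ne0$.

The Taylor coefficients of $p_q$ are nonnegative and increase to those of $\prod_i\cosh y_i$. Hence the coefficients of $\langle p_q\rangle_K$, as a polynomial in the entries of $K$, are nonnegative and increase to those of the entire function $Z(K)$. Therefore,

$$
\langle p_q\rangle_{J+rI}\longrightarrow Z(J+rI)=e^{nr/2}Z(J)
$$

locally uniformly in $J$. The limit is nonzero at $J=0$. By Hurwitz's theorem, it has no zero in the ball $\|J\|<r$. Since $r<1/2$ was arbitrary, the lemma follows. $\square$

### 2. Proof of Lemma 2

The number $k!f_k$ is the $k$th cumulant of $x^{\mathsf T}Jx/2$ under independent uniform spins. Label the $2k$ spin factors by half-edges, and let $\iota$ be the involution that pairs the two half-edges of each copy of $J$.

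The Leonov–Shiryaev formula [23] expresses a joint cumulant of products as a sum of products of joint cumulants of the factors. The sum runs over the partitions of the factors whose join with the given pairing is a single block.

By independence, a joint cumulant of $d$ spins vanishes unless their indices agree. In that case, it equals $(\ln\cosh)^{(d)}(0)=(d-1)!\,b_d$. A block of size $d$ has $(d-1)!$ cyclic orders. Consequently,

$$
f_k=\frac1{2^kk!}\sum_\pi W(H_\pi)\prod_{v\in V(H_\pi)}b_{\deg v}.
$$

Here, $\pi$ ranges over the permutations of the half-edges for which $\langle\pi,\iota\rangle$ is transitive. The vertices of $H_\pi$ are the cycles of $\pi$, and its edges are the pairs of $\iota$.

The centralizer of $\iota$ has order $2^kk!$. It acts on the pairs consisting of $\pi$ and one of the $2k$ possible root half-edges. The action is free by transitivity, and its orbits are the rooted maps. Maps with an odd degree have weight zero. This proves Eq. (5).

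For the count, we use the standard contour encoding. Choose a spanning tree and walk around it, starting from the root half-edge. The walk meets all $2k$ half-edges. Record whether each one opens a tree edge, closes a tree edge, or belongs to a non-tree edge.

This word, together with the matching of the $2\ell$ non-tree half-edges, determines the rooted map. There are at most $3^{2k}(2\ell-1)!!\le9^k(2\ell)^\ell$ such codes. To list the maps, decode all valid codes and keep the Eulerian results. Duplicates are removed by labeling the half-edges in breadth-first order from the root using $\pi$ and $\iota$, which gives a canonical form. $\square$

### 3. Proof of Theorem 1

**Accuracy.** Fix $a$. Let $Q_t$ be the average squared norm of the particles after step $t$, so that $Q_0=1$. If no link ends at $t$, then $Q_t\le Q_{t-1}$ and $\hat\psi_t=C_tP_t\hat\psi_{t-1}$.

Suppose that a link ends at $t$. By Eq. (9), the vector $C_{t,u}\phi_p-C_t\phi_p$ has mean zero and mean squared norm at most $\|\phi_p\|^2$. The minimum of Eq. (10) is at most its average over $u$. Hence

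$$
\|C_{t,u_p}\phi_p\|^2+\frac{\|e_p\|^2}{k}\le\Big(1+\frac1k\Big)\|\phi_p\|^2+\frac{\|e_{p-1}\|^2}{k}.
$$

Summing over $p$, dividing by $M$, and using $\|P_t\|\le1$, we obtain

$$
Q_t+\frac{\|e_M\|^2}{kM}\le\Big(1+\frac1k\Big)Q_{t-1}.
$$

By induction, the right-hand side is at most $(1+1/k)^t<3$. Thus $\|e_M/M\|\le\sqrt{3k/M}$.

By construction, $\hat\psi_t=C_tP_t\hat\psi_{t-1}+e_M/M$. Comparing with Eq. (6) and using $\|C_tP_t\|\le1$ gives, at every step,

$$
\|\hat\psi_t-\psi_t\|\le\|\hat\psi_{t-1}-\psi_{t-1}\|+\sqrt{3k/M}.
$$

Therefore, $|\hat\psi_k(a)-W_a|\le\sqrt{3k^3/M}\le\gamma$. Summing over $a$ proves the error bound.

**Cost.** Let $\phi$ and $\phi'$ be particles at time $t$ with sign vectors $(d_s)$ and $(d'_s)$. By Eq. (8), their inner product $\sum\phi\,\overline{\phi'}$ is a sum over two walks from $a$ that agree at the times in $O_t$.

To compute it, let $X_0$ be the matrix whose only nonzero entry is $d_0(a)d_0'(a)$, at position $(a,a)$. For $s=1,\dots,t$, form

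$$
X_s:=\operatorname{diag}(d_s)\,J^{\mathsf T}X_{s-1}\overline J\,\operatorname{diag}(d_s'),
$$

and set the off-diagonal entries of $X_s$ to zero if $s\in O_t$. By induction, $X_s(i,i')$ is the total weight of the admissible pairs of walks of length $s$ ending at $(i,i')$. The inner product is therefore $\operatorname{tr}X_t$, which costs $O(kn^3)$ operations.

At step $t$, there are $Mn'$ candidate particles $C_{t,u}\phi_p$. By Eq. (9), every vector in Eq. (10) is an explicit linear combination of them. Their Gram matrix costs $O(M^2n^2\cdot kn^3)$ operations.

Given this matrix, maintain $\|e_p\|^2$ and the inner products of $e_p$ with all candidates. All $M$ selections then cost $O(M^2n^2)$ further operations. Over $k$ steps and $n$ values of $a$, the total is

$$
O(k^2M^2n^6)=O(n^6k^8\gamma^{-4}).
$$

Each Gram entry is an integer polynomial of degree at most $2k$ in the entries of $J$ and $\overline J$, with coefficients of total modulus at most $n^{2k}$. The computation can thus be performed exactly with polynomial bit length. $\square$

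### 4. Proof of Theorem 2

Let $L:=\ln(1/\delta)$ and $k_0:=\lceil\eta^{-1}\ln(3/(\eta\delta))\rceil$. Then $k_0\le c_\eta L$ for a constant $c_\eta\ge1$. By Eq. (3),

$$
\sum_{k>k_0}|f_k|\le\frac{n\,e^{-\eta k_0}}{\eta}\le\frac{\delta n}{3}.
$$

By Lemma 2, there are at most $N_0:=k_0^2(18k_0)^{k_0}$ Eulerian rooted maps with between $1$ and $k_0$ edges. Each has a rational coefficient of modulus at most one in Eq. (5).

List these maps, and evaluate each by Theorem 1 with $\gamma=\delta/(3N_0)$. The evaluation errors sum to at most $\delta n/3$. The number of operations is

$$
n^6(N_0/\delta)^{O(1)}=n^6e^{O_\eta(L\ln L)},
$$

which proves the first claim.

Now suppose that $\sigma\le L^{-2}$. If $L\le4c_\eta^2$, the first claim already gives the required bound. Otherwise, $2k_0\sigma\le L^{-1/2}$. By Eq. (7) and Lemma 2, the maps with at most $k_0$ edges and cycle rank greater than $\ell_0$ contribute at most

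$$
n\sum_{k\le k_0}\ \sum_{\ell_0<\ell\le k}9^k(2\ell\sigma)^\ell\le n\,k_0^2\,9^{k_0}L^{-\ell_0/2}.
$$

This is at most $\delta n/3$ for

$$
\ell_0:=\Big\lceil\frac{2\ln(3k_0^29^{k_0}/\delta)}{\ln L}\Big\rceil=O_\eta(L/\ln L).
$$

The number of remaining maps is at most $N_1:=k_0^29^{k_0}(2k_0)^{\ell_0}=e^{O_\eta(L)}$. List only these maps, and evaluate them with $\gamma=\delta/(3N_1)$. The three errors sum to at most $\delta n$, and the cost is $n^6e^{O_\eta(L)}$. $\square$

### 5. Proof of Theorem 3

Define the entire function $G(t):=Z(J,th)/Z(J)=\sum_{j\ge0}g_jt^j$. Spin-flip symmetry and Jensen's inequality give $G(1)\ge1$. In view of Theorem 2, it suffices to compute $G(1)$ to additive error $\varepsilon/4$.

**Growth of $G$.** We use the Gaussian decomposition of [3]. Since $J$ is real, $D$ in Eq. (2) can be replaced by its real part. Then $K:=J+D+\frac{1-\eta}2I$ satisfies $0\preceq K\preceq(1-\eta)I$.

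For real $t$, the Boltzmann distribution with bias $th$ is a mixture of product distributions with fields $K^{1/2}y+th$. The mixing density is proportional to

$$
\exp\Big(-\frac{\|y\|^2}2+\sum_i\ln\cosh\big((K^{1/2}y)_i+th_i\big)\Big).
$$

Its negative logarithm has Hessian at least $\eta I$. By the Brascamp–Lieb inequality [24], every smooth $g$ therefore satisfies $\operatorname{Var}g(y)\le\eta^{-1}\mathbb E\|\nabla g(y)\|^2$.

The conditional variance of $h^{\mathsf T}x$ given $y$ is at most $\|h\|^2$. The gradient of its conditional mean has squared norm at most $(1-\eta)\|h\|^2$. Hence

$$
(\ln G)''(t)=\operatorname{Var}(h^{\mathsf T}x)\le B^2/\eta .
$$

Since $G(0)=1$ and $G'(0)=0$, we obtain $|G(t)|\le G(\operatorname{Re}t)\le e^{B^2|t|^2/(2\eta)}$ for complex $t$. Cauchy's estimate on $|t|=2$ gives

$$
|g_j|\le C\,2^{-j},\qquad C:=e^{2B^2/\eta}. \tag{A2}
$$

**Evaluation near zero.** By spin-flip symmetry,

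$$
Z(J,th)=Z(J_t),\qquad J_t:=\begin{pmatrix}0&th^{\mathsf T}\\th&J\end{pmatrix}.
$$

For $|t|\le\eta/(4B)$, we have $J_t\in\mathcal J_{\eta/2}$ and $|G(t)|\le2$. On this disc, Theorem 2 therefore evaluates $G(t)$ to any additive error $\varepsilon'\le1/16$ with $(n/\varepsilon')^{O_\eta(\ln\ln(n/\varepsilon'))}$ operations.

**Extrapolation.** Let $\rho:=\eta/(8B)$, $N:=\lceil\log_2(32C/\varepsilon)\rceil$, and $t_l:=\rho e^{2\pi\mathrm il/N}$. For $0\le j<N$,

$$
\tilde g_j:=\frac1N\sum_{l=0}^{N-1}G(t_l)\,t_l^{-j}=\sum_{m\ge0}g_{j+mN}\,\rho^{mN}.
$$

By Eq. (A2),

$$
\Big|G(1)-\sum_{j<N}\tilde g_j\Big|\le2\sum_{j\ge N}|g_j|\le4C\,2^{-N}\le\varepsilon/8 .
$$

Errors of size $\varepsilon'$ in the values $G(t_l)$ change the sum by at most $N\rho^{-N}\varepsilon'$. Thus $\varepsilon'=\varepsilon^{O_{\eta,B}(1)}$ suffices. Because $G'$ is bounded on the unit disc by a constant depending only on $\eta$ and $B$, the points $t_l$ may be rounded to $O_{\eta,B}(\ln(1/\varepsilon))$ bits. The stated cost follows. $\square$
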